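# A ONE-LIMIT PROOF OF A CLOSEDNESS CRITERION FOR THE DIFFERENCE OF TWO CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be closed convex sets in a real normed space, with $A$ finite dimensional and with asymptotic cones meeting in a linear subspace. A short proof is given of the known fact that $A-B$ is closed. The proof uses compactness once. It needs no duality, no complement or quotient, and no existence theorem for points of least norm.

**Keywords** Asymptotic cone, Convex set, Closedness, Algebraic difference

**MR Subject Classification** 46A55, 52A07

## §1. Introduction

The purpose of this note is to simplify the proof of a closedness criterion stated by Beaulieu and Zhou [4] for arbitrary Banach spaces. Criteria of this kind are used to separate convex sets and to solve noncoercive minimization problems. For a non-empty closed convex subset $C$ of a real normed space $E$, and a point $c_0\in C$, the asymptotic cone of $C$ is
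$$\mathrm{ca}\,C=\bigcap_{\lambda>0}\lambda(C-c_0).$$
We prove the following statement, which is [4, Theorem 1.1] without the assumption that $E$ is complete.

**Theorem 1.1.** *Let $A$ and $B$ be non-empty closed convex subsets of a real normed space $E$. Assume that*
$$A\ \text{lies in a finite dimensional subspace of } E, \tag{1.1}$$
$$L=\mathrm{ca}\,A\cap\mathrm{ca}\,B\ \text{is a linear subspace of } E. \tag{1.2}$$
*Then the convex set $A-B$ is closed.*

Apart from the Bolzano–Weierstrass theorem, we need only the usual description of $\mathrm{ca}\,C$ (see [8, §8] for $\mathbb R^n$), whose proof is recalled in §2. It shows in particular that the choice of $c_0$ is immaterial.

**Proposition 1.1.** *For a non-empty closed convex set $C\subset E$ and a vector $d\in E$, the following are equivalent:*

(i) $d\in\mathrm{ca}\,C$;

(ii) *$c_k/t_k\to d$ for some points $c_k\in C$ and positive numbers $t_k\to\infty$;*

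(iii) *$C+td\subset C$ for every $t>0$.*

Theorem 1.1 belongs to a line of results going back to Dieudonné [6], who treated locally compact $A$ with $L=\{0\}$. For the case where $L$ is a subspace, see also [8, §9] and [9, §1.1]. The proof in [4] is by duality. It uses the Hahn–Banach theorem to identify the sum of the barrier cones of $A$ and $B$ with $L^\perp$, and then applies the Banach–Steinhaus theorem to study an infimal convolution.

Two much shorter methods are known. Both start from a convergent sequence $x_k=a_k-b_k$, arrange that $\{a_k\}$ is bounded, and then extract a limit of $\{a_k\}$.

The first method, as in [8, Theorem 9.1], removes $L$ beforehand. One chooses a complement $M$ of $L$ in the span of $A$ and proves that $A-B=(A\cap M)-B$. An unbounded sequence $a_k\in A\cap M$ would then yield, by a separate extraction, a unit vector in $L\cap M$.

The second method, that of Auslender [1] (see also [2, §2.3] and [5]), takes $a_k$ of least norm. If these points were unbounded, subtracting a limit direction would shorten them. Compactness is used three times: to find the points of least norm, to find the direction, and to find the final limit.

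Our proof is closest to the second method. The idea of subtracting a limit direction is borrowed from it, and appears earlier in the compatibility condition of Baiocchi, Buttazzo, Gastaldi and Tomarelli [3]. The change is to minimize an *integer bound* $n_k$ for $\|a_k\|$, and to divide by this integer instead of by the norm. A least integer exists for free. Moreover, a sequence of positive integers either tends to infinity or repeats a value infinitely often, so one limit $d=\lim a_k/n_k$ serves for both the direction and the final limit. We never need to know that $d\ne0$. Kager [7] also uses a discrete minimality and a single extraction, in his proof that finitely generated cones are closed; there the quantity minimized is the number of non-zero coordinates.

Thus the reduction to $M$ in the first method disappears, as do two of the three compactness arguments in the second. The saving over these methods is modest, since they are already short. Compared with [4], the whole duality argument is removed.

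## §2. Proof of Proposition 1.1

If (i) holds, the points $c_k=c_0+kd$ belong to $C$ and $c_k/k\to d$. This is (ii).

Assume (ii), and let $c\in C$ and $t>0$. As soon as $t_k\ge t$, convexity gives
$$\Big(1-\frac{t}{t_k}\Big)c+\frac{t}{t_k}\,c_k\in C .$$
These points converge to $c+td$, and $C$ is closed. This is (iii).

Finally, (iii) gives $c_0+d/\lambda\in C$ for every $\lambda>0$, which is (i). ∎

## §3. Proof of Theorem 1.1

Let $x_k\in A-B$ converge to $x$. For each $k$, let $n_k$ be the least positive integer for which one can write
$$x_k=a_k-b_k,\qquad a_k\in A,\quad b_k\in B,\quad \|a_k\|\le n_k, \tag{3.1}$$
and fix such $a_k$ and $b_k$. By (1.1), the vectors $a_k/n_k$ lie in the unit ball of a finite dimensional space. Passing to a subsequence, we may assume that $a_k/n_k\to d$.

Suppose that $n_k\to\infty$. Then $b_k/n_k=(a_k-x_k)/n_k\to d$ as well, so $d\in L$ by Proposition 1.1, and $-d\in L$ by (1.2). By Proposition 1.1 again,
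$$x_k=(a_k-n_kd)-(b_k-n_kd),\qquad a_k-n_kd\in A,\quad b_k-n_kd\in B. \tag{3.2}$$
For large $k$ we have $n_k\geq 2$ and
$$\|a_k-n_kd\|=n_k\,\|a_k/n_k-d\|\le n_k/2\le n_k-1,$$
which contradicts the minimality of $n_k$.

Hence $n_k$ takes some value $n$ for infinitely many $k$. Along these indices, $a_k\to nd$ and $b_k\to nd-x$. Since $A$ and $B$ are closed, $x=nd-(nd-x)$ belongs to $A-B$. ∎

**Remark 3.1.** The same argument applies when $E$ is any real Hausdorff topological vector space and (1.1) is replaced by local compactness of $A$, the other assumptions being kept. Proposition 1.1 and its proof remain valid with nets.

Translate $A$ so that $0\in A$, and choose a neighbourhood $U$ of $0$ such that $A\cap U$ is relatively compact. Given a net $x_k\to x$ in $A-B$, replace the condition $\|a_k\|\le n_k$ in (3.1) by $a_k/n_k\in U$. By convexity $a_k/n_k\in A\cap U$, so we may pass to a subnet along which $a_k/n_k\to d$. If $n_k\to\infty$, then (3.2) holds and $(a_k-n_kd)/(n_k-1)\to0$, which contradicts minimality. Otherwise $n_k$ is constant along a further subnet, and the proof ends as before.
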